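# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR ESTIMATED DISTANCE DISTRIBUTIONS IN COMPLEX SURVEYS

Claude

*Autonomous unpublished manuscript*

Wang and Opsomer obtained a design-based linearization and a normal limit for the survey-weighted fraction of units lying within a given distance of an estimated mean. We give a short proof of this result. Like theirs, it uses a variance bound and a central limit theorem for Horvitz-Thompson estimators, population moment conditions, smoothness of the population near the moving center, and a nondegenerate variance. The units in the random ball are enclosed between two nonrandom sets, to which Chebyshev's inequality applies. The growing partition and the balancing of rates in the original proof are not needed. Under the original population conditions, a sample size of order $N^\beta$ with $\beta>1/2$ now suffices in every dimension $p$, in place of $\beta>2p/(2p+1)$. We also treat the generalized median, when the norm is smooth away from the origin, the average Hessian is uniformly nonsingular, and the population does not concentrate at its median.

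*AMS subject classifications:* Primary 62D05; secondary 62G20.

*Keywords and phrases:* design-based inference, Hájek estimator, estimated parameters, bracketing, generalized median.

**1. Introduction.** A survey record can be implausible even though none of its entries is extreme. One way to screen for such records is to compute the distance from a record to the center of its subpopulation, and to ask what fraction of the subpopulation lies closer. Both the center and this fraction have to be estimated from the sample. The resulting estimator is a step function of the estimated center, so that Taylor linearization does not apply to it directly.

Wang and Opsomer (n.d.), referred to below as WO, studied this estimator for a fixed sequence of finite populations; see also Wang (2008). Their main result, stated in their Theorems 1 and 2, is that the effect of estimating the mean can be computed from a smooth limit of the population distribution function, and that the estimator is asymptotically normal. The difficult step is their Lemma 1, a design-based counterpart of a result of Randles (1982).

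To prove that lemma for a sample of size $n\asymp N^\beta$, WO divide the range of the normalized error of the center into $N^{\xi p}$ cells of diameter $O(N^{-\xi})$. Within a cell, they bound each centered survey weight by its largest possible value, of order $N/n$, which requires $\xi>1-\beta$. Across cells, they add up Chebyshev bounds, which requires $\xi<\beta/(2p)$. The two requirements are compatible only if $\beta>2p/(2p+1)$.

Wang and Opsomer (2011) developed a general framework for nondifferentiable survey estimators, and Flood and Mostafa (2024), following that article, also work with a growing partition. Another approach to such estimators goes through functional limit theorems, such as those of Boistard, Lopuhaä and Ruiz-Gazen (2017) and of Han and Wellner (2021), the latter as corrected by Han (2026). Those theorems use a superpopulation model and further conditions on the dependence among the inclusion indicators, so they do not apply under the assumptions of WO.

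In this article, we prove the result of WO using cells that do not change with the population size. Because survey weights are positive, the estimated share of a set lies between the estimated shares of any smaller and any larger set. The variation within a cell is therefore controlled by two nonrandom sets, and the factor $N/n$ never appears. This has two consequences. First, there are no rates to balance, and the key lemma needs only the fact that a variance tends to zero. Second, the condition linking sample size and dimension disappears.

Combining monotonicity with a fixed grid is a classical device for independent observations, used by Ghosh (1971) for quantiles and by Bickel (1975) for regression residuals. Our contribution is to show that it applies under the design and population conditions of WO. For the median, we add the convexity argument of Pollard (1991) and Hjort and Pollard (1993). All of these arguments are written out, and no result of WO is used. We do not revisit their results on outlyingness measures or variance estimation.

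Section 2 introduces the estimators. Section 3 states the assumptions and relates them to those of WO. Section 4 contains the results for the mean and the median, and the two lemmas are proved in the Appendix.

**2. Distance Distributions and Their Estimators.** As in Isaki and Fuller (1982), we consider a fixed sequence of finite populations $U_\nu$ of sizes $N_\nu$, in which unit $i$ carries a vector $\mathbf y_i\in\mathbb R^p$. A sample $\mathcal S_\nu$ is drawn with inclusion probabilities $\pi_i>0$ and $\pi_{ij}$. Its size is $n_\nu$ and its expected size is $n_\nu^*$. Probabilities and variances refer to the design, and limits are taken as $\nu\to\infty$. We write
$$h=(n_\nu^*)^{-1/2},\qquad \widehat N_\nu=\sum_{\mathcal S_\nu}\pi_i^{-1}.$$

For values $z=(z_i)_{i\in U_\nu}$, the population mean and its Horvitz-Thompson and Hájek estimators are
$$Pz=\frac1{N_\nu}\sum_{U_\nu}z_i,\qquad \widetilde Pz=\frac1{N_\nu}\sum_{\mathcal S_\nu}\frac{z_i}{\pi_i},\qquad \widehat Pz=\frac1{\widehat N_\nu}\sum_{\mathcal S_\nu}\frac{z_i}{\pi_i}.$$
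The normalized error $Gz=h^{-1}(\widetilde Pz-Pz)$ has expectation zero. We identify subsets of $U_\nu$ with their indicators, so that $P$ and $\widehat P$ are probability measures on $U_\nu$. Estimators are defined arbitrarily if the sample is empty. By a *variable* we mean an array $z$ that may depend on $\nu$ but not on the sample. It has *bounded $k$th moments* if $\sup_\nu P|z|^k<\infty$.

Fix a norm $\|\cdot\|$ on $\mathbb R^p$ and a distance $d\ge0$. The distance distribution about a point $\boldsymbol\gamma$ and its estimator are
$$D_{\nu,d}(\boldsymbol\gamma)=P\{i:\|\mathbf y_i-\boldsymbol\gamma\|\le d\},\qquad \widehat D_{\nu,d}(\boldsymbol\gamma)=\widehat P\{i:\|\mathbf y_i-\boldsymbol\gamma\|\le d\}.$$
Given a population center $\boldsymbol\gamma_\nu$ with estimator $\hat{\boldsymbol\gamma}_\nu$, we estimate $D_{\nu,d}(\boldsymbol\gamma_\nu)$ by $\widehat D_{\nu,d}(\hat{\boldsymbol\gamma}_\nu)$. The first center of interest is the mean $\boldsymbol\mu_\nu=P\mathbf y$, estimated by $\hat{\boldsymbol\mu}_\nu=\widehat P\mathbf y$. The second is the generalized median $\mathbf q_\nu$, which minimizes $P\|\mathbf y-\boldsymbol\gamma\|$ and is estimated by any minimizer $\hat{\mathbf q}_\nu$ of $\widetilde P\|\mathbf y-\boldsymbol\gamma\|$.

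**3. Assumptions.** We number the first six assumptions as WO do, retaining only the part of each that we need. The first three concern the design.

ASSUMPTION 3.1. *The expected sample size $n_\nu^*$ tends to infinity.*

ASSUMPTION 3.2.

1. *The ratios $N_\nu\pi_i/n_\nu^*$ are uniformly bounded.*
2. *For each scalar variable $z$ with bounded $2+\delta$ moments for some $\delta>0$, there is a constant $K$ such that $\operatorname{Var}(Gz)\le K\,Pz^2$ for all $\nu$.*

ASSUMPTION 3.3. *If a scalar variable $z$ has bounded fourth moments and $\liminf\operatorname{Var}(Gz)>0$, then $Gz/\{\operatorname{Var}(Gz)\}^{1/2}\xrightarrow{d}N(0,1)$.*

The next three concern the populations. In Assumption 3.6, $\boldsymbol\gamma_\nu$ is the center under consideration.

ASSUMPTION 3.4. *The vectors $\mathbf y_i$ have bounded fourth moments.*

ASSUMPTION 3.5. *The functions $D_{\nu,d}(\boldsymbol\gamma)$ converge pointwise to a function $\mathcal D_d(\boldsymbol\gamma)$ with a continuous gradient $\boldsymbol\zeta(\boldsymbol\gamma)$.*

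ASSUMPTION 3.6.

1. *There is a constant $L$ such that, for each fixed $\mathbf s\in\mathbb R^p$ and $t>0$,*
$$\limsup_\nu\,h^{-1}P\{i:d<\|\mathbf y_i-\boldsymbol\gamma_\nu-h\mathbf s\|\le d+ht\}\le Lt.$$
2. *Uniformly for $\mathbf s$ in compact sets,*
$$D_{\nu,d}(\boldsymbol\gamma_\nu+h\mathbf s)-D_{\nu,d}(\boldsymbol\gamma_\nu)=\mathcal D_d(\boldsymbol\gamma_\nu+h\mathbf s)-\mathcal D_d(\boldsymbol\gamma_\nu)+o(h).$$

We now check that these conditions follow from those of WO. They bound the design variance by a multiple of the variance under simple random sampling. The latter is at most $2Pz^2/n_\nu^*$, which gives Assumption 3.2(2). Assumption 3.3 is their normality assumption, with the limiting variance identified with the design variance as in their (17)–(18). Assumptions 3.1, 3.2(1), 3.4 and 3.6(2) are contained in their counterparts. So is Assumption 3.5, since WO take $\mathcal D_d$ to be twice differentiable.

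For Assumption 3.6(1), WO require that
$$P\{i:d<\|\mathbf y_i-\boldsymbol\gamma\|\le d+t_\nu\}=\frac{\partial\mathcal D_d(\boldsymbol\gamma)}{\partial d}\,t_\nu+o(N_\nu^{-1/2})\tag{1}$$
for widths $t_\nu=O(N_\nu^{-\alpha})$ with $1/4<\alpha<1$. They leave the range of $\boldsymbol\gamma$ unstated, but their proof applies (1) uniformly over moving points $\boldsymbol\mu_\nu+h\mathbf s$. We accordingly read (1) as holding uniformly on bounded sets. We also read their sample size condition, as they describe it, as a lower bound $n_\nu^*\ge cN_\nu^\beta$.

Suppose that $\boldsymbol\gamma_\nu$ is bounded, as the mean is under a moment condition. Let $\Gamma$ consist of all points within distance 1 of this sequence, and let $L=\sup_\Gamma\partial\mathcal D_d/\partial d$. This is finite by (1) at a single large $\nu$, because the left side of (1) is at most 1. If $\beta>1/2$, we may take $t_\nu=ht$ in (1), and the remainder is $o(h)$ because $n_\nu^*\le N_\nu$. This gives Assumption 3.6(1), and is the only place where the value of $\beta$ matters.

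The last assumption is used only for the median.

ASSUMPTION 3.7.

1. *The norm is twice continuously differentiable away from the origin, with gradient $\boldsymbol\psi$ and Hessian $H$.*
2. *The sequence $\mathbf q_\nu$ is bounded, the vectors $\mathbf r_i=\mathbf y_i-\mathbf q_\nu$ are nonzero, and $\|\mathbf r_i\|^{-1}$ has bounded $1+\delta$ moments for some $\delta>0$.*
3. *The smallest eigenvalue of $H_\nu=PH(\mathbf r)$ is bounded away from zero.*

This assumption differs from Assumptions 3.7–3.8 of WO, which it replaces. They ask for a gradient and a bounded Hessian on all of $\mathbb R^p$. Since no norm is differentiable at the origin, some change is necessary. For the Euclidean norm with $p\ge2$, the operator norm of $H(\mathbf r)$ is $\|\mathbf r\|^{-1}$, so our moment condition is weaker than their second moment condition on $H(\mathbf r_i)$.

Boundedness of $\mathbf q_\nu$ is automatic if a fixed ball $\{\|\mathbf y\|\le R\}$ eventually contains a share of at least $a>1/2$ of the population. Indeed, in that case $0\ge P(\|\mathbf y-\mathbf q_\nu\|-\|\mathbf y\|)\ge(2a-1)\|\mathbf q_\nu\|-2R$.

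**4. Main results.**

4.1. *Distances from the mean.* We begin with the usual bound for a Hájek estimator. Assumptions 3.1 and 3.2(2), applied to $z_i=1$, give $\widehat N_\nu/N_\nu\xrightarrow{p}1$. Hence, by Chebyshev's inequality, every scalar variable $z$ with bounded $2+\delta$ moments satisfies
$$h^{-1}(\widehat Pz-Pz)=\frac{N_\nu}{\widehat N_\nu}\,G(z-Pz)=O_p\{(Pz^2)^{1/2}\}.\tag{2}$$
This is the only property of the design needed for the key lemma, which holds for any center estimated at the usual rate.

LEMMA 1. *Under Assumptions 3.1, 3.2(2) and 3.6, if $\hat{\boldsymbol\gamma}_\nu-\boldsymbol\gamma_\nu=O_p(h)$, then*
$$\widehat D_{\nu,d}(\hat{\boldsymbol\gamma}_\nu)-\widehat D_{\nu,d}(\boldsymbol\gamma_\nu)=\mathcal D_d(\hat{\boldsymbol\gamma}_\nu)-\mathcal D_d(\boldsymbol\gamma_\nu)+o_p(h).$$

PROOF. See the Appendix. □

THEOREM 1. *Let Assumptions 3.1–3.2 and 3.5–3.6 hold with $\boldsymbol\gamma_\nu=\boldsymbol\mu_\nu$, and let the $\mathbf y_i$ have bounded $2+\delta$ moments for some $\delta>0$. Then*
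$$\begin{aligned}\widehat D_{\nu,d}(\hat{\boldsymbol\mu}_\nu)-D_{\nu,d}(\boldsymbol\mu_\nu)={}&\{\widehat D_{\nu,d}(\boldsymbol\mu_\nu)-D_{\nu,d}(\boldsymbol\mu_\nu)\}\\&+\{\mathcal D_d(\hat{\boldsymbol\mu}_\nu)-\mathcal D_d(\boldsymbol\mu_\nu)\}+o_p(n_\nu^{*-1/2}),\end{aligned}\tag{3}$$
*and the left side is $O_p(n_\nu^{*-1/2})$.*

PROOF. Applying (2) to each coordinate of $\mathbf y$ gives $\hat{\boldsymbol\mu}_\nu-\boldsymbol\mu_\nu=O_p(h)$, so Lemma 1 gives (3). The first term on the right is $O_p(h)$ by (2). The sequence $\boldsymbol\mu_\nu$ is bounded and $\boldsymbol\zeta$ is uniformly continuous on bounded sets. By the mean value theorem, the second term is therefore
$$\mathcal D_d(\hat{\boldsymbol\mu}_\nu)-\mathcal D_d(\boldsymbol\mu_\nu)=\boldsymbol\zeta(\boldsymbol\mu_\nu)'(\hat{\boldsymbol\mu}_\nu-\boldsymbol\mu_\nu)+o_p(h),\tag{4}$$
which is also $O_p(h)$. □

WO do not list the moment condition in their Theorem 1, but they use it in the same way, when they apply Assumption 3.2(2) to $\mathbf y$ to obtain the rate of $\hat{\boldsymbol\mu}_\nu$.

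To state the limiting distribution, let
$$\mathbf a=\begin{pmatrix}1\\-D_{\nu,d}(\boldsymbol\mu_\nu)-\boldsymbol\zeta(\boldsymbol\mu_\nu)'\boldsymbol\mu_\nu\\ \boldsymbol\zeta(\boldsymbol\mu_\nu)\end{pmatrix},\qquad \mathbf b_i=\begin{pmatrix}\mathrm I(\|\mathbf y_i-\boldsymbol\mu_\nu\|\le d)\\1\\ \mathbf y_i\end{pmatrix},$$
and
$$V_\nu=\mathbf a'\left\{\frac{n_\nu^*}{N_\nu^2}\sum_{i\in U_\nu}\sum_{j\in U_\nu}(\pi_{ij}-\pi_i\pi_j)\frac{\mathbf b_i\mathbf b_j'}{\pi_i\pi_j}\right\}\mathbf a.\tag{5}$$

THEOREM 2. *Under Assumptions 3.1–3.6 with $\boldsymbol\gamma_\nu=\boldsymbol\mu_\nu$, if $\liminf V_\nu>0$, then*
$$n_\nu^{1/2}\,V_\nu^{-1/2}\{\widehat D_{\nu,d}(\hat{\boldsymbol\mu}_\nu)-D_{\nu,d}(\boldsymbol\mu_\nu)\}\xrightarrow{d}N(0,1).$$

PROOF. Let $z_i=\mathrm I(\|\mathbf y_i-\boldsymbol\mu_\nu\|\le d)+\boldsymbol\zeta(\boldsymbol\mu_\nu)'\mathbf y_i$, and let $u_i=z_i-Pz=\mathbf a'\mathbf b_i$. By (3), (4) and (2),
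$$h^{-1}\{\widehat D_{\nu,d}(\hat{\boldsymbol\mu}_\nu)-D_{\nu,d}(\boldsymbol\mu_\nu)\}=h^{-1}(\widehat Pz-Pz)+o_p(1)=Gu+o_p(1).$$
The variable $u$ has bounded fourth moments and $\operatorname{Var}(Gu)=V_\nu$. Assumption 3.3 and Slutsky's theorem give the result with $n_\nu^*$ in place of $n_\nu$. Finally, $n_\nu/n_\nu^*=\widetilde Pw$ for the bounded variable $w_i=N_\nu\pi_i/n_\nu^*$, which has $Pw=1$. Thus $n_\nu/n_\nu^*\xrightarrow{p}1$ by Assumption 3.2. □

The condition $\liminf V_\nu>0$ is implicit in WO, whose appeal to Slutsky's theorem divides an $o_p(1)$ remainder by $V_\nu^{1/2}$. It cannot be dropped. For example, suppose that all units but one lie in a fixed ball of diameter $d/2$, and that the remaining unit is at a fixed distant point. Under simple random sampling, the estimator eventually takes only the values $1$ and $1-1/n_\nu$.

4.2. *Distances from the median.* Since Lemma 1 does not depend on how the center is estimated, it remains only to linearize $\hat{\mathbf q}_\nu$. Convexity gives its consistency and its linearization in one step. For related design-based results on geometric quantiles, see Chaouch and Goga (2010).

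LEMMA 2. *Under Assumptions 3.1, 3.2(2) and 3.7, every choice of $\hat{\mathbf q}_\nu$ satisfies*
$$h^{-1}(\hat{\mathbf q}_\nu-\mathbf q_\nu)=H_\nu^{-1}G\boldsymbol\psi(\mathbf r)+o_p(1)=O_p(1).$$

PROOF. See the Appendix. □

Let $V_{\nu,\mathbf q}$ be given by (5) with
$$\mathbf a=\begin{pmatrix}1\\-D_{\nu,d}(\mathbf q_\nu)\\H_\nu^{-1}\boldsymbol\zeta(\mathbf q_\nu)\end{pmatrix},\qquad \mathbf b_i=\begin{pmatrix}\mathrm I(\|\mathbf r_i\|\le d)\\1\\ \boldsymbol\psi(\mathbf r_i)\end{pmatrix}.$$
The next theorem gives the conclusions of Theorems 5 and 6 of WO.

THEOREM 3. *Under Assumptions 3.1–3.2 and 3.5–3.7 with $\boldsymbol\gamma_\nu=\mathbf q_\nu$, the conclusions of Theorem 1 hold with $\mathbf q_\nu,\hat{\mathbf q}_\nu$ in place of $\boldsymbol\mu_\nu,\hat{\boldsymbol\mu}_\nu$. If also Assumption 3.3 holds and $\liminf V_{\nu,\mathbf q}>0$, then*
$$n_\nu^{1/2}\,V_{\nu,\mathbf q}^{-1/2}\{\widehat D_{\nu,d}(\hat{\mathbf q}_\nu)-D_{\nu,d}(\mathbf q_\nu)\}\xrightarrow{d}N(0,1).$$

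PROOF. The proof of Theorem 1 used only that the center is bounded and is estimated with error $O_p(h)$. These facts hold for the median by Assumption 3.7(2) and Lemma 2. Substituting Lemma 2 into (4), and using (2) for the first term of (3), gives
$$h^{-1}\{\widehat D_{\nu,d}(\hat{\mathbf q}_\nu)-D_{\nu,d}(\mathbf q_\nu)\}=Gu+o_p(1),\qquad u_i=\mathbf a'\mathbf b_i.$$
The gradient of a norm is bounded, so $u$ is bounded. The proof ends as for Theorem 2. □

### References.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* 70, 428–434.

Boistard, H., H. P. Lopuhaä, and A. Ruiz-Gazen (2017). Functional central limit theorems for single-stage sampling designs. *The Annals of Statistics* 45, 1728–1758.

Chaouch, M. and C. Goga (2010). Design-based estimation for geometric quantiles with application to outlier detection. *Computational Statistics and Data Analysis* 54, 2214–2229.

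Flood, J. and S. Mostafa (2024). Survey data integration for distribution function estimation. arXiv:2409.14284.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *The Annals of Mathematical Statistics* 42, 1957–1961.

Han, Q. (2026). Corrections to "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.17738.

Han, Q. and J. A. Wellner (2021). Complex sampling designs: uniform limit theorems and applications. *The Annals of Statistics* 49, 459–485.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Isaki, C. and W. Fuller (1982). Survey design under the regression superpopulation model. *Journal of the American Statistical Association* 77, 89–96.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

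Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *The Annals of Statistics* 10, 462–474.

Wang, J. (2008). *Estimating the distance distribution of subpopulations and testing observation outlyingness for a large-scale complex survey*. Ph.D. thesis, Iowa State University.

Wang, J. and J. D. Opsomer (n.d.). Estimating the distance distribution of subpopulations for a large-scale complex survey. Manuscript, Iowa State University and Colorado State University.

Wang, J. C. and J. D. Opsomer (2011). On asymptotic normality and variance estimation for nondifferentiable survey estimators. *Biometrika* 98, 91–106.

## APPENDIX: PROOFS

### Proof of Lemma 1

Let $\mathbf T=h^{-1}(\hat{\boldsymbol\gamma}_\nu-\boldsymbol\gamma_\nu)=O_p(1)$. For $\mathbf s\in\mathbb R^p$ and $A\subset U_\nu$, put
$$B(\mathbf s)=\{i:\|\mathbf y_i-\boldsymbol\gamma_\nu-h\mathbf s\|\le d\},\qquad Z(A)=h^{-1}(\widehat P-P)(\mathrm I_A-\mathrm I_{B(\mathbf 0)}).$$
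By Assumption 3.6(2), it suffices to show that $Z(B(\mathbf T))\xrightarrow{p}0$.

For a fixed closed cube $Q\subset\mathbb R^p$, define the nonrandom sets
$$Q^-=\bigcap_{\mathbf s\in Q}B(\mathbf s),\qquad Q^+=\bigcup_{\mathbf s\in Q}B(\mathbf s).$$
If $i\in Q^+\setminus Q^-$, the convex function $\mathbf s\mapsto\|\mathbf y_i-\boldsymbol\gamma_\nu-h\mathbf s\|$ exceeds $d$ somewhere on $Q$, and hence at a vertex. It is also at most $d$ somewhere on $Q$, so its value at that vertex is at most $d+h\operatorname{diam}Q$, with the diameter measured in $\|\cdot\|$. Assumption 3.6(1), applied at the $2^p$ vertices, gives
$$\limsup_\nu\,h^{-1}P(Q^+\setminus Q^-)\le2^pL\operatorname{diam}Q.\tag{6}$$

Let $C$ be a cube containing $Q$ and $\mathbf 0$. The sets $Q^-$ and $Q^+$ differ from $B(\mathbf 0)$ only within $C^+\setminus C^-$, and $P(C^+\setminus C^-)\to0$ by (6). Thus (2) gives
$$Z(Q^-)\xrightarrow{p}0,\qquad Z(Q^+)\xrightarrow{p}0.\tag{7}$$

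When $\mathbf T\in Q$, we have $Q^-\subset B(\mathbf T)\subset Q^+$. Since $\widehat P$ and $P$ are positive measures,
$$Z(Q^-)-h^{-1}P(Q^+\setminus Q^-)\le Z(B(\mathbf T))\le Z(Q^+)+h^{-1}P(Q^+\setminus Q^-).$$
Given $\epsilon>0$, it follows from (6) and (7) that
$$\Pr\{\mathbf T\in Q,\ |Z(B(\mathbf T))|>\epsilon\}\to0\qquad\text{whenever }2^pL\operatorname{diam}Q<\epsilon.$$
Any ball $\{\|\mathbf s\|\le M\}$ is covered by finitely many such cubes, chosen independently of $\nu$. Therefore
$$\limsup_\nu\Pr\{|Z(B(\mathbf T))|>\epsilon\}\le\limsup_\nu\Pr(\|\mathbf T\|>M),$$
and the right side tends to zero as $M\to\infty$. □

### Proof of Lemma 2

The population criterion is differentiable at its minimizer $\mathbf q_\nu$, so $P\boldsymbol\psi(\mathbf r)=\mathbf 0$. The triangle inequality gives $|\boldsymbol\psi(\mathbf r)'\mathbf s|\le\|\mathbf s\|$, so $\mathbf W=G\boldsymbol\psi(\mathbf r)=O_p(1)$ by Assumption 3.2(2). The vector $h^{-1}(\hat{\mathbf q}_\nu-\mathbf q_\nu)$ minimizes the convex function
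$$\Lambda(\mathbf s)=h^{-2}\widetilde P(\|\mathbf r-h\mathbf s\|-\|\mathbf r\|)=-\mathbf W'\mathbf s+\widetilde Pe(\mathbf s),$$
where
$$e_i(\mathbf s)=h^{-2}\{\|\mathbf r_i-h\mathbf s\|-\|\mathbf r_i\|+h\boldsymbol\psi(\mathbf r_i)'\mathbf s\}.$$
We claim that, for every $M$,
$$\sup_{\|\mathbf s\|\le M}\left|\widetilde Pe(\mathbf s)-\tfrac12\mathbf s'H_\nu\mathbf s\right|\xrightarrow{p}0.\tag{8}$$

Since $H$ is continuous and homogeneous of degree $-1$, there is a constant $c$ such that
$$|\mathbf s'H(\mathbf r_i)\mathbf s|+|e_i(\mathbf s)|\le c\|\mathbf s\|^2/\|\mathbf r_i\|.$$
For $e_i$, this follows from Taylor's theorem when $h\|\mathbf s\|\le\|\mathbf r_i\|/2$, and from $|e_i(\mathbf s)|\le2\|\mathbf s\|/h$ otherwise.

Fix $\eta>0$. By the last display, the contribution to (8) of the units with $\|\mathbf r_i\|\le\eta$ has expectation at most $2cM^2\eta^\delta P\|\mathbf r\|^{-1-\delta}$. This is $O(\eta^\delta)$ uniformly in $\nu$.

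On $\{\|\mathbf r\|\ge\eta/2\}$, the Hessian is bounded and uniformly continuous. For the units with $\|\mathbf r_i\|>\eta$, Taylor's theorem therefore gives $e_i(\mathbf s)=\frac12\mathbf s'H(\mathbf r_i)\mathbf s+o(1)$, uniformly in $i$ and in $\|\mathbf s\|\le M$. Their contribution to (8) is $o_p(1)$, by $\widehat N_\nu/N_\nu\xrightarrow{p}1$ and Assumption 3.2(2) applied to the entries of $H(\mathbf r_i)\mathrm I(\|\mathbf r_i\|>\eta)$. Using Markov's inequality for the first contribution and letting $\eta\to0$ proves (8).

The quadratic $-\mathbf W'\mathbf s+\frac12\mathbf s'H_\nu\mathbf s$ is minimized at $\mathbf s^*=H_\nu^{-1}\mathbf W=O_p(1)$. Fix $\epsilon>0$. By Assumption 3.7(3), the quadratic exceeds its minimum by at least a fixed positive amount on the sphere $\|\mathbf s-\mathbf s^*\|=\epsilon$. By (8), with probability tending to one, $\Lambda$ is then larger everywhere on this sphere than at $\mathbf s^*$. On that event, convexity places every minimizer of $\Lambda$ inside the sphere. Hence $h^{-1}(\hat{\mathbf q}_\nu-\mathbf q_\nu)-\mathbf s^*\xrightarrow{p}0$. □
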